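# Thresholds for Fair Message Passing on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing turns weak node features into useful predictions, but it also spreads the sensitive attribute. We study when the first can happen without the second. We work in the local limit of a sparse block model with binary labels, positive connection rates and equal expected degrees $d$, and allow arbitrary message passing schemes of any depth. Bias is the information about a node's sensitive attribute that an added neighbor can extract from the node's messages.

For schemes that do not read the attribute, label information is at most a constant times the sum of feature information and bias, uniformly in depth, if and only if the transition operator has no eigenvector with $d\lambda^2\ge1$ whose mean is zero in every group. This condition holds at every degree for almost every connectivity matrix.

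If each node may read its own attribute, a threshold appears at $d\lambda_{\rm aware}^2=1$, where $\lambda_{\rm aware}$ is the norm of the label homophily left after conditioning on the attribute. Above it, an explicit scheme has zero bias and extracts constant label information from arbitrarily weak features, provided they are informative in each group. Below it, the linear bound holds again: for all schemes if the residual homophily has constant sign, and for non-backtracking schemes in general.

## 1 Introduction

Graph neural networks (GNNs) are useful because they amplify. One node's features may say almost nothing about its label, while pooling over several hops gives a good prediction. On sparse block models this effect is governed by the Kesten–Stigum threshold $d\lambda^2=1$, where $d$ is the average degree and $\lambda$ is the second largest eigenvalue, in modulus, of the transition matrix between node types (Kesten & Stigum, 1966; Janson & Mossel, 2004).

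The same mechanism acts on sensitive attributes. Jiang et al. (2022) call the tendency of nodes to link within their own group *topology bias*. They measure the bias of a representation by its mutual information with the sensitive attribute, and give a sufficient condition for one graph convolution to increase an upper bound on it. They then propose FMP, which reads the attribute and debiases after every aggregation.

Several other architectures now mitigate bias inside the propagation (Lin et al., 2023; Zhu et al., 2023; Kariotakis & Konar, 2026). Each analysis concerns one architecture, so it cannot tell whether remaining bias is due to the design or to the graph. **On which graphs can any message passing scheme amplify the label without passing on the sensitive attribute?**

We study this question in the local limit of sparse block models with binary labels, positive connection rates and equal expected degrees. Nodes may compute anything, for any number of rounds. A scheme is fair if no added neighbor can learn about a node's sensitive attribute from the messages that the node sends it. Our contributions are as follows.

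- **Attribute-blind schemes.** We give a necessary and sufficient spectral condition for label information to be bounded by a constant times feature information plus bias (Theorem 1). It holds for almost every connectivity matrix, however large the degree. On such graphs, no blind architecture turns vanishing feature information into constant label information with vanishing bias.
- **An exactly fair scheme.** If nodes may read their own attribute and $d\lambda_{\rm aware}^2>1$, an explicit scheme has zero bias and constant label information. It needs only that features are informative in each group, however weakly (Theorem 2).
- **A matching converse.** If $d\lambda_{\rm aware}^2<1$, the bound returns. This holds for every scheme when the residual homophily has constant sign, and for non-backtracking schemes without that assumption (Theorem 3).

## 2 Preliminaries

Each node $u$ has a *type* $\sigma_u=(y_u,s_u)\in\Sigma=\{\pm1\}\times\mathcal S$. Here $y_u$ is the label, and the sensitive attribute $s_u$ takes finitely many values, at least two. Types have a prior $\pi$ of full support. For functions on $\Sigma$ we write $\langle f,h\rangle=\sum_a\pi_af(a)h(a)$, with norm $\|\cdot\|$. We put $f_S=\mathbb E_\pi[f\mid s]$ and $\Pi f=f-f_S$, and define
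$$\mathcal H=\{f:\langle f,1\rangle=0\},\qquad \mathcal F=\{f:f_S=0\}\subset\mathcal H .$$

### 2.1 Block Models and Residual Homophily

**Definition 1 ($(\pi,W,d)$-graph).** Let $W:\Sigma^2\to(0,\infty)$ be symmetric, with $\sum_bW(a,b)\pi_b=1$ for all $a$. The $n$ nodes have independent types drawn from $\pi$. Given the types, each edge $uv$ is present independently with probability $dW(\sigma_u,\sigma_v)/n$, and the features $X_u\sim P_{\sigma_u}$ are independent.

The transition operator $M(a,b)=W(a,b)\pi_b$ is self-adjoint and preserves $\mathcal H$. As $n\to\infty$, a neighborhood of fixed radius converges to a Galton–Watson tree with Poisson($d$) offspring. The root has type $\pi$, types pass to children through $M$, and the shape is independent of the types (see, e.g., Bordenave et al., 2018). All quantities below are defined on this tree.

For a group $g$, let $f_g$ be $\mathbf 1\{s=g\}(y-\mathbb E[y\mid s=g])$, scaled to unit norm. These functions form an orthonormal basis of $\mathcal F$.

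**Definition 2 (Residual homophily).** The residual homophily matrix is $\mathbf R_{gh}=\langle f_g,Mf_h\rangle$. This is the mean of $f_g(\sigma_u)f_h(\sigma_v)$ over an edge $uv$. We define:

- $\lambda_{\rm aware}$, the operator norm of $\mathbf R$, equivalently of $\Pi M$ on $\mathcal F$;
- $\bar\lambda$, the operator norm of the matrix $(|\mathbf R_{gh}|)$;
- $\lambda_{\rm blind}$, the largest $|\lambda|$ such that $Mf=\lambda f$ for some nonzero $f\in\mathcal F$, or $0$ if there is none.

Thus $\lambda_{\rm blind}\le\lambda_{\rm aware}\le\bar\lambda$. We have $\bar\lambda=\lambda_{\rm aware}$ whenever the entries of $\mathbf R$ are all nonnegative (homophilous labels) or all nonpositive.

### 2.2 Message Passing, Utility and Bias

A *scheme* of depth $T$ runs for $T$ rounds. In each round, every node sends each neighbor a finite bit string of any length. The string is an arbitrary function of the node's feature, its degree, its private coins and the messages it received in earlier rounds. Each node lists its neighbors in random order. The rules may depend on the model parameters. This covers graph convolution, attention and belief propagation at any finite precision.

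Such a scheme is *blind*. It is *aware* if each node $u$ may also read $s_u$. We put $k_u=s_u$ for aware schemes and let $k_u$ be a constant for blind ones. A scheme is *non-backtracking* if messages from $u$ to $v$ do not depend on messages from $v$ to $u$.

**Definition 3 (Feature information, utility and bias).** Let $u$ be the root, and let $V_u$ consist of its inputs and all messages it receives. Set
$$\iota=I(\sigma_u;X_u\mid k_u),\qquad U=I(y_u;V_u\mid s_u).$$
An *auditor* is one extra neighbor attached to $u$. It has independent randomness and may send any messages, adaptively. With $\tau$ the transcript of both directions of the extra edge, the bias is
$$\beta=\sup_{\text{auditors}}I(s_u;\tau).$$

Any output $O_u$ computed from $V_u$ satisfies $I(y_u;O_u)\le U+I(s_u;O_u)$. So $U$ bounds the label information of every output with demographic parity.

For a non-backtracking scheme, $\beta$ is simply the mutual information between $s_u$ and the messages that $u$ sends along an edge. In general the auditor must see both directions. Otherwise a scheme could appear fair merely because each receiver supplies a one-time pad.

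## 3 Graph Topology Forces Bias in Blind GNNs

Our first result characterizes the graphs on which every blind scheme pays for amplification with bias.

**Theorem 1.**

(i) If $d\lambda_{\rm blind}^2<1$, there is $C=C(\pi,W,d)$ such that for all feature laws and all blind schemes, of any depth,
$$U\le C(\iota+\beta).\tag{1}$$

(ii) If $d\lambda_{\rm blind}^2\ge1$, no such constant exists.

The second case is exceptional.

**Proposition 1.** For each $\pi$, we have $\lambda_{\rm blind}=0$ for Lebesgue-almost every $W$ allowed by Definition 1.

These results lead to the following observations.

- **A large degree does not help.** For almost every $W$, inequality (1) holds at every $d$, including far above the Kesten–Stigum threshold. Only the constant changes.
- **A few revealed attributes do not help.** Revealing $(y_u,s_u)$ as a feature on a random fraction $\varphi$ of nodes raises $\iota$ by at most $\varphi\log|\Sigma|$.
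- **The obstruction is rotation.** To first order, a message shifts the posterior of its sender's type in some direction $\xi\in\mathcal H$, and it is fair when $\xi\in\mathcal F$. The receiver's posterior shifts by $M\xi$, which usually leaves $\mathcal F$. A blind node with weak features has almost nothing with which to cancel the unfair part. In control theory, $d\lambda_{\rm blind}^2<1$ says that the system $\xi\mapsto\sqrt d\,M\xi$ is *detectable* from the observation $\xi_S$.
- **The statement concerns weak features and all layers.** Inequality (1) is informative when $\iota+\beta$ is small. It does not exclude biased intermediate messages followed by a fair final output.

For exact fairness, adversarial auditors are not needed. An edge added between two random nodes corresponds, in the limit, to an auditor that is an independent copy of the tree running the scheme.

**Proposition 2.** Suppose the transcript with this one auditor is independent of $s_u$. Then the bounds in Theorem 1(i) and in Theorem 3 below hold with $\beta$ replaced by $0$.

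## 4 Fair Message Passing with the Sensitive Attribute

An aware node can remove the unfair part of $M\xi$ and keep $\Pi M\xi$. We show that this can be done exactly, in every round, and that it determines the threshold under the conditions stated below.

### 4.1 The Threshold

Let $\Delta=\min_g\mathrm{TV}(P_{(1,g)},P_{(-1,g)})$ measure how informative the features are in the worst group.

**Theorem 2.** Let $d\lambda_{\rm aware}^2>1$. There are $c,C>0$, depending only on $(\pi,W,d)$, with the following property. For all feature laws with $\Delta>0$, some aware non-backtracking scheme of depth at most $C\log(2/\Delta)$ has
$$\beta=0\qquad\text{and}\qquad U\ge c .$$
It outputs a standard normal score $O_u$ that is independent of $s_u$ and satisfies $\mathbb E[O_uy_u]\ge c$.

**Theorem 3.** If $d\bar\lambda^2<1$, there is $C=C(\pi,W,d)$ such that $U\le C(\iota+\beta)$ for all feature laws and all aware schemes, of any depth. For non-backtracking aware schemes, the same holds whenever $d\lambda_{\rm aware}^2<1$.

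For aware schemes $\iota=I(y_u;X_u\mid s_u)$, so Theorem 3 allows features that reveal the sensitive attribute completely. Far above the threshold, fair messages can carry almost the whole label.

**Corollary 1.** Suppose $\lambda_{\rm aware}>0$, and that $\mathbf R$ has an eigenvector with no zero entry for an eigenvalue of modulus $\lambda_{\rm aware}$. For all large $d$ and all feature laws with $\Delta>0$, some aware scheme with $\beta=0$ lets each node predict its label with error at most $C'/d$. The constant $C'$ and the required size of $d$ depend only on $(\pi,W)$.

### 4.2 Algorithm for Exactly Fair Message Passing

Take a unit vector $f=\sum_gc_gf_g$ with $\Pi Mf=\lambda f$ and $|\lambda|=\lambda_{\rm aware}$. Choose $d_0$ with $\max(\sqrt d,\lambda^{-2})<d_0<d$. The integers $\bar n,B$ and the small number $\delta>0$ are fixed in Appendix D. The letter $G$ denotes a fresh standard normal variable, and $\Phi$ is its distribution function.

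For a directed edge $e=(u\to v)$, let $e'$ range over the edges $w\to u$ with $w\ne v$. In round $t$, node $u$ also sends $v$ the shape of its side of the tree to depth $t-1$.

**Initialization.** From $(X_u,s_u)$, draw a sign $\varepsilon$ with $\mathbb E[\varepsilon\mid\sigma_u]=\delta f(\sigma_u)$. Set $Z_e^1=\varepsilon|G|$ and $n_1(e)=\bar n$. Then repeat the following steps for $t=1,2,\dots$

**Step ① (debias).** Let $q_e^t$ be the conditional distribution function of $Z_e^t$, given $s_u$, $Z_e^1,\dots,Z_e^{t-1}$ and the shape, evaluated at $Z_e^t$.

**Step ② (send).** Send the first $B$ binary digits of $q_e^t$. The receiver appends fresh uniform digits and applies $\Phi^{-1}$, obtaining $m_e^t$.

**Step ③ (weigh).** With $N=\sum_{e'}n_t(e')$, set
$$n_{t+1}(e)=\min\big(\bar n,\lfloor N/d_0\rfloor\big),\qquad \alpha_{e'}=\operatorname{sgn}(\lambda)\,\frac{\sqrt{d_0\,n_{t+1}(e)\,n_t(e')}}{N},$$
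where $\alpha_{e'}=0$ if $N=0$. Note that $\sum\alpha_{e'}^2\le1$.

**Step ④ (aggregate).** Set
$$Z_e^{t+1}=\sum_{e'}\alpha_{e'}m_{e'}^t+\Big(1-\sum_{e'}\alpha_{e'}^2\Big)^{1/2}G .$$

**Output.** The root performs the same computation using all its neighbors, obtains $m^{T+1}$, and outputs $O_u=\operatorname{sgn}(c_{s_u})\,m^{T+1}$. We take $\operatorname{sgn}0=1$.

### 4.3 Analysis

**Fairness.** Given the shape, $q_e^t$ is uniform and independent of $s_u$ and of all earlier rounds. The whole stream on an edge is therefore independent of $s_u$.

**Effectiveness.** If the current signal has size $b$, Step ① moves $Z$ by $O(b)$ but changes its correlation with $\mathcal F$ by only $O(b^2)$. Step ④ multiplies the signal by $\sqrt{d_0}\,|\lambda|>1$. The entropy power inequality keeps the departure from Gaussianity from growing faster than the signal.

**Relation to FMP.** Like FMP, the scheme aggregates and then debiases using the node's own attribute. It matches whole conditional laws instead of group means, and it sends edge-specific messages. It uses the model parameters, and we make no claim about the cost of computing the distribution functions.

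## 5 A Worked Example

Let $y,s\in\{\pm1\}$ be uniform with correlation $r\in(-1,1)$, and let
$$W\big((y,s),(y',s')\big)=1+\omega_y\,yy'+\omega_s\,ss',\qquad|\omega_y|+|\omega_s|<1 .$$
For $\omega_y=0$ this is the balanced synthetic graph of Jiang et al. (2022). Let $\epsilon_{label}$ and $\epsilon_{sens}$ be their homophily coefficients, the fractions of edges whose ends share the label or the attribute. Then
$$h_y:=2\epsilon_{label}-1=\omega_y+r^2\omega_s,\qquad h_s:=2\epsilon_{sens}-1=\omega_s+r^2\omega_y .$$

For $f\in\mathcal F$ we have $Mf=\omega_y\langle y,f\rangle\,y$. Hence $\mathbf R_{gh}=\omega_y\langle y,f_g\rangle\langle y,f_h\rangle$ has constant sign, and
$$\lambda_{\rm aware}=\bar\lambda=|\omega_y|(1-r^2)=\frac{|h_y-r^2h_s|}{1+r^2}.$$
Moreover $y\in\mathcal F$ only if $r=0$, so $\lambda_{\rm blind}=0$ whenever $r\neq0$. Two conclusions follow.

- Any nonzero correlation between label and attribute rules out fair blind amplification, at every degree.
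- Aware schemes can amplify with zero bias if $d(h_y-r^2h_s)^2>(1+r^2)^2$, and cannot if the reverse strict inequality holds.

For instance, $r=0.2$, $\omega_y=0.3$ and $\omega_s=0.6$ give $\epsilon_{label}=0.662$ and $\epsilon_{sens}=0.806$. The critical degree for aware schemes is about $12.06$.

## 6 Related Works

**Fairness-aware message passing.** The closest work is Jiang et al. (2022), from which we take the question, the use of mutual information, and the order of aggregation and debiasing. Lin et al. (2023) and Zhu et al. (2023) propose other fair propagation rules. Kariotakis & Konar (2026) bound parity gaps by group means and covariances, and prove convergence of a layerwise projection method. Lechner et al. (2021) prove impossibility results for fair representations without a graph. We know of no earlier threshold for fair messages that holds over all architectures.

**Message passing on trees.** Janson & Mossel (2004) show that the second eigenvalue determines reconstruction from very noisy observations, and our linearization is in their spirit. Kanade et al. (2016) study vanishing amounts of revealed labels. Baranwal (2026) proves a Kesten–Stigum dichotomy for the value of depth in a fixed classifier. Jain et al. (2019) show that a memory constraint on messages moves the threshold, also using comparisons with Gaussians. None of these works has a fairness constraint.

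**Privacy and borrowed tools.** Releasing data that is independent of a private variable is studied by Calmon et al. (2015), and private decentralized detection by Sun et al. (2016). Step ① combines groupwise quantile repair (Feldman et al., 2015) with the transform of Rosenblatt (1952). Lemma 1(a) is the rectangle property of communication protocols (Kushilevitz & Nisan, 1997).

## 7 Conclusion

On generic sparse block models of the kind studied here, blind message passing cannot amplify weak features beyond a constant factor without bias. Reading the sensitive attribute makes exactly fair amplification possible, above a threshold set by the residual homophily.

Several cases remain open. We do not settle the critical case $d\lambda_{\rm aware}^2=1$, or backtracking aware schemes in the range $d\lambda_{\rm aware}^2<1\le d\bar\lambda^2$. We also do not treat more than two labels, unequal expected degrees, or depths that grow with $n$.

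## Appendix A. Notations and Standard Facts

Constants $C,c$ depend only on $(\pi,W,d)$, and $C_\delta$ also on a tolerance $\delta$. They may change from line to line. We write $w_g=\mathbb P(s=g)$ and $p^0_g=\mathbb P(y=1\mid s=g)$. We use $\mathrm{KL}\le\chi^2$ and the following facts.

**(F1) Pinsker.** $(\mathbb E_Ph-\mathbb E_Qh)^2\le2\|h\|_\infty^2\,\mathrm{KL}(P\|Q)$.

**(F2) Detectability** (Hautus, 1970). Let $A$ and $O$ be matrices such that no eigenvector of $A$ with eigenvalue of modulus at least $1$ lies in $\ker O$. Then $A-KO$ has spectral radius below $1$ for some matrix $K$.

**(F3) Shannon–Stam** (see Dembo et al., 1991). Let $Y_i$ be independent real variables with finite variances and finite differential entropies $\mathsf h(Y_i)$. If $\sum\alpha_i^2=1$, then $\mathsf h(\sum\alpha_iY_i)\ge\sum\alpha_i^2\,\mathsf h(Y_i)$.

**(F4) Transport** (Talagrand, 1996). If $Z$ has a continuous distribution function $F$, then $\mathbb E(\Phi^{-1}(F(Z))-Z)^2\le2\,\mathrm{KL}(Z\,\|\,\mathcal N(0,1))$.

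## Appendix B. Lemmas for Theorems 1 and 3

Fix a scheme. A *branch* is a copy of the limit tree, with its types, features and coins, whose root has one extra edge. Each child of the root is itself the root of a branch.

For a transcript $\tau$ on the extra edge, let $\Omega(\tau)$ be the event that the branch sends the outgoing messages of $\tau$ when fed the incoming ones. When this event has positive probability, define $\xi(\tau)\in\mathcal H$ by
$$\pi_a\big(1+\xi(\tau)(a)\big)=\mathbb P\big(\text{root type}=a\mid\Omega(\tau)\big).$$
Let $\kappa_t$ be the supremum over auditors of $\mathbb E\|\xi(\tau)\|^2$, for transcripts of $t$ rounds.

A node can adapt its messages to one neighbor to the replies of another. The first lemma controls this dependence.

**Lemma 1.** Let a party with independent randomness exchange messages with $D$ independent branches for $t$ rounds. Let $\tau_i$ be the transcripts and $\xi_i=\xi(\tau_i)$. Each $\tau_i$ is the transcript of an auditor, and:

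(a) given the party's randomness and the transcripts, the root types are independent with laws $\pi(1+\xi_i)$;

(b) $\mathbb E[\xi_i(a)\xi_j(b)]=0$ for $i\ne j$ and all $a,b$;

(c) $\mathbb E[\|\xi_i\|^2\|\xi_j\|^2]\le\kappa_t^2$ for $i\ne j$.

*Proof.* The party together with the other branches is an auditor for branch $i$. Fix the party's randomness. The event that the transcripts equal $\tau_1,\dots,\tau_D$ is either empty or the intersection of the independent events $\Omega(\tau_i)$. So the branches remain independent given the transcripts, which proves (a). By (a), the expectation in (b) is the covariance of $\mathbf 1\{\sigma_i=a\}/\pi_a$ and $\mathbf 1\{\sigma_j=b\}/\pi_b$, which is zero.

For (c), take a transcript $\tau$ of at most $t$ rounds. Let $\phi(\tau)$ be the supremum, over all ways for an auditor to continue, of the expected value of $\|\xi\|^2$ after round $t$, given $\Omega(\tau)$. Then $\phi=\kappa_t$ at the start and $\phi=\|\xi\|^2$ at the end.

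Whatever message is sent next, the expected next value of $\phi$ is at most the current one. Indeed, near-optimal continuations can be chosen separately for the countably many replies. Given the past, the replies of branches $i$ and $j$ are independent. Hence $\phi(\tau_i)\phi(\tau_j)$ is a supermartingale. ∎

Taking $D=1$ in (a) shows that $\pi(1+\xi(\tau))$ is every auditor's posterior. So $\xi$ is a bounded martingale, and $0=\kappa_0\le\kappa_1\le\cdots$. Since $1+\xi_S(g)=\mathbb P(s_u=g\mid\tau)/w_g$, fact (F1) gives
$$\mathbb E\|\xi_S\|^2\le C\beta\quad\text{for every auditor and every round.}\tag{2}$$

Now consider the root $u$, with or without an auditor, and its $D$ children. Let $\mathcal I$ be generated by $D$, $k_u$, $X_u$, the coins of $u$ and of the auditor, and the $t$-round transcripts on the child edges. It determines the auditor's transcript $\tau'$ through round $t+1$.

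Let $P$ be the true law. Define a second law $Q$ as follows. The pair $(k_u,X_u)$ keeps its law, $\sigma_u$ is redrawn from $\pi(\cdot\mid k_u)$, and the child branches are independent of these, with root types drawn from $\pi$. Lemma 1 applies under $Q$ given $(D,k_u)$. Put
$$1+\zeta(a)=\frac{\mathbb P(\sigma_u=a\mid X_u,k_u)}{\mathbb P(\sigma_u=a\mid k_u)},\qquad L=(1+\zeta)\prod_{i=1}^D(1+M\xi_i),$$
with $\zeta(a)=0$ if $a$ is incompatible with $k_u$. Let $\bar L$ be the mean of $L$ under $\pi(\cdot\mid k_u)$. Let $\xi_*$ be a $\xi_i$ of largest norm, or $0$ if $D=0$.

**Lemma 2.**

(a) On $\mathcal I$ we have $dP/dQ=\bar L\le C^{D+1}$. Under $P$, the posterior of $\sigma_u$ given $\mathcal I$ is $\pi(\cdot\mid k_u)L/\bar L$.

(b) $L=1+\sum_iM\xi_i+\varrho$, where $\mathbb E_Q[\|\varrho\|^2\mid D,k_u]\le C^{D+1}(\iota+\kappa_t^2)$.

(c) $Q(\|L-1-M\xi_*\|_\infty>\delta\mid D,k_u)\le C_\delta C^{D}(\iota+\kappa_t^2)$.

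(d) $U\le C(\iota+\kappa_T)$.

*Proof.* The full density is $dP/dQ=(1+\zeta(\sigma_u))\prod_iW(\sigma_u,\sigma_i)$. By Lemma 1(a), its conditional expectation given $(\mathcal I,\sigma_u)$ is $L(\sigma_u)$. Under $Q$, the type $\sigma_u$ is independent of $\mathcal I$ given $k_u$. This proves (a).

Put $\Xi=\sum_{i\ne j}\|\xi_i\|\|\xi_j\|$. Cauchy–Schwarz and Lemma 1(c) give $\mathbb E_Q[\Xi^2\mid D,k_u]\le D^4\kappa_t^2$. The identity
$$\prod_i(1+z_i)-1-\sum_iz_i=\sum_{i<j}z_iz_j\prod_{l<i}(1+z_l)$$
shows that $\|\varrho\|\le C^{D+1}(\|\zeta\|+\Xi)$. Also $\mathbb E_Q[\|\zeta\|^2\mid k_u]\le C\iota$ by (F1). This proves (b).

The sum of the $\|\xi_i\|$ other than the largest has square at most $\Xi$. Markov's inequality and (b) now give (c).

For (d), take $t=T$ and no auditor. By the conditional independence under $Q$,
$$U\le I(\sigma_u;\mathcal I\mid k_u)\le\mathbb E_Q(L(\sigma_u)-1)^2 .$$
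Apply (b) and Lemma 1(b), and use that the Poisson variable $D$ has all exponential moments. ∎

**Lemma 3.** Suppose $a_0=0$, $\kappa_t\le C(a_t+\beta)$, and for some $\theta<1$,
$$0\le a_{t+1}\le\theta a_t+C_0(\iota+\beta+a_t^2)\qquad(t<T).$$
Then $U\le C_1(\iota+\beta)$, where $C_1$ depends only on $(\pi,W,d)$, $\theta$ and $C_0$.

*Proof.* If $\iota+\beta\le(1-\theta)^2/(4C_0^2)$, induction gives $a_t\le2C_0(\iota+\beta)/(1-\theta)$, and Lemma 2(d) applies. Otherwise use $U\le\log2$. ∎

## Appendix C. Proof of Theorem 1

**Part (i).** Apply (F2) to $A=\sqrt d\,M$ on $\mathcal H$ and the map $O\xi=\xi_S$, whose kernel is $\mathcal F$. A matrix of spectral radius below $1$ is a strict contraction in some Euclidean norm. So there are a Euclidean norm $|\cdot|$ on $\mathcal H$ and $\theta_0<1$ with
$$|A\xi|\le\theta_0|\xi|+C\|\xi_S\|.\tag{3}$$
Let $a_t$ be the supremum over auditors of $\mathbb E|\xi(\tau)|^2$ after $t$ rounds.

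By Lemma 2(a), $\xi(\tau')=\mathbb E_P[\eta\mid\tau']$, where $\eta=L/\bar L-1$ is bounded. Jensen's inequality gives
$$\mathbb E|\xi(\tau')|^2\le\mathbb E_Q[\bar L|\eta|^2].$$
The scheme is blind and $M\xi_i\in\mathcal H$, so $\bar L=1+\langle\varrho,1\rangle$.

Fix $\delta\in(0,1)$. Where $|\bar L-1|>\delta$, the integrand is at most $C\bar L\le C_\delta\|\varrho\|^2$. Elsewhere it is at most $|L-\bar L|^2/(1-\delta)$, and
$$L-\bar L=\sum_iM\xi_i+\varrho-\langle\varrho,1\rangle .$$
By Lemma 1(b), the cross terms between children vanish. Using $\mathbb ED=d$ and Lemma 2(b),
$$a_{t+1}\le\frac{1+\delta}{1-\delta}\,\sup\mathbb E|A\xi(\tau)|^2+C_\delta(\iota+\kappa_t^2).$$
By (2) and (3), the supremum is at most $(1+\delta)\theta_0^2a_t+C_\delta\beta$. Take $\delta$ small and apply Lemma 3.

**Part (ii).** Let $Mf=\lambda f$ with $f\in\mathcal F$, $\|f\|=1$ and $d\lambda^2\ge1$. Take features in $\{\pm1\}$ with $P_a(x)=(1+\delta xf(a))/2$, so that $\iota\sim\delta^2/2$ as $\delta\to0$. Let nodes forward all shapes and features without backtracking for $T$ rounds.

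Fix the shape, with $N$ nodes within depth $T$, and let $|w|$ be the depth of node $w$. The feature vector has law
$$\mathbb P(x\mid\sigma_u=a)=2^{-N}\Big(1+\delta f(a)\sum_w\lambda^{|w|}x_w+O(\delta^2)\Big).$$
Since $f_S=0$, we get
$$I(s_u;x)=O(\delta^4),\qquad I(y_u;x\mid s_u)\sim\frac{\delta^2}{2}\sum_w\lambda^{2|w|}.$$
Both are at most $N\iota$, and $\mathbb EN<\infty$. Dominated convergence gives $\beta/\iota\to0$ and
$$U/\iota\to\sum_{j=0}^T(d\lambda^2)^j\ge T+1 .$$
Since $T$ is arbitrary, (1) fails. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

We first show that the weights do not die out.

**Lemma 4.** There is an integer $\bar n$, depending only on $d$ and $d_0$, such that $\inf_t\mathbb E\,n_t(e)>0$.

*Proof.* Put $\gamma=d/d_0$, so that $1<\gamma^2<d$. Put $p=2/(\gamma-1)$ and $A=\gamma^2/(1-\gamma^2/d)$, and take $\bar n\ge\max(p,Ap^2)$. We claim that $n_t(e)$ stochastically dominates a nonnegative variable with mean $p$ and second moment at most $Ap^2$. This is clear for $t=1$.

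Let $x$ be the sum of Poisson($d$) independent copies of such a variable, divided by $d_0$. Then
$$\mathbb Ex=\gamma p,\qquad\mathbb Ex^2\le\gamma^2p^2(1+A/d)=Ap^2 .$$
By monotonicity, $n_{t+1}(e)$ dominates $\min(\bar n,\lfloor x\rfloor)$. This variable lies between $x-1-x^2/\bar n$ and $x$. Its mean is therefore at least $\gamma p-2=p$, and its second moment is at most $Ap^2$. Scale it down to have mean $p$. ∎

**Initialization.** Choose an event $E_g$ attaining the total variation distance in group $g$. On that group, the conditional mean of $\mathbf 1_{E_g}(X)-\mathbb P(E_g\mid s=g)$ given $\sigma$ is a multiple of $f_g$, with coefficient at least $c\Delta$ in absolute value. Rescaling in each group gives the sign $\varepsilon$ for every $\delta\le c\Delta$.

**Exact fairness.** Condition on the shape of the whole tree until further notice. The law of $(\sigma_u,Z_e^{\le t})$ depends only on the shape to depth $t-1$, which $u$ knows in round $t$. The conditional laws of $Z_e^t$ have densities. So $q_e^t$ is uniform and independent of $(s_u,Z_e^{<t})$, and $m_e^1,m_e^2,\dots$ are independent standard normals, jointly independent of $s_u$.

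The shape is independent of the types, and the scheme is non-backtracking. Hence $\beta=0$.

**One round.** Define
$$\mu_t(e)=\mathbb E[m_e^t\mid\sigma_u=\cdot\,]\in\mathcal F,\qquad\nu_t(e)=\mathbb E[Z_e^t\mid\sigma_u=\cdot\,],$$
$$J_t(e)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_e^t\mid\sigma_u,Z_e^{<t})\,\big\|\,\mathcal N(0,1)\big).$$
Then $\nu_{t+1}(e)=\sum_{e'}\alpha_{e'}M\mu_t(e')$. Let $\varepsilon_B=\|m_e^t-\Phi^{-1}(q_e^t)\|_{L^2}$. It depends only on $B$ and tends to $0$ as $B\to\infty$.

**Lemma 5.**
$$J_{t+1}(e)\le\sum_{e'}\alpha_{e'}^2J_t(e')+\tfrac12\|\nu_{t+1}(e)\|^2,\tag{4}$$
$$\|\mu_t(e)-\Pi\nu_t(e)\|\le C\Big(\sqrt{J_t(e)}+\varepsilon_B\Big)\Big(\sum_{j\le t}J_j(e)\Big)^{1/2}.\tag{5}$$

*Proof.* Dropping $e$ from the notation, the chain rule gives
$$J_t=I(\sigma_u;Z^t\mid s_u,Z^{<t})+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z^t\mid s_u,Z^{<t})\,\big\|\,\mathcal N(0,1)\big).\tag{6}$$
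Let $\mathsf h_0$ be the entropy of a standard normal. The variable $m^t$ is standard normal and independent of $(s_u,Z^{<t})$. Data processing and (6) therefore give
$$\mathsf h_0-\mathsf h(m^t\mid\sigma_u,m^{<t})\le I(m^t;\sigma_u,Z^{<t})=I(m^t;\sigma_u\mid s_u,Z^{<t})\le J_t.\tag{7}$$

To prove (4), condition on $\sigma_u$, on $Z_e^{\le t}$, and on $(\sigma_w,m_{e'}^{<t})$ for all $e'=(w\to u)$. The variables $m_{e'}^t$ are then independent, each with its law given $(\sigma_w,m_{e'}^{<t})$. Conditioning reduces entropy, so (F3) and (7) yield
$$\mathsf h(Z_e^{t+1}\mid\sigma_u,Z_e^{\le t})\ge\mathsf h_0-\sum_{e'}\alpha_{e'}^2J_t(e').$$
The messages are independent given $\sigma_u$, so
$$\mathbb E(Z_e^{t+1})^2-1=\sum_{e'\ne e''}\alpha_{e'}\alpha_{e''}\langle M\mu_t(e'),M\mu_t(e'')\rangle\le\|\nu_{t+1}(e)\|^2 .$$
Now (4) follows from the identity
$$J_{t+1}=\mathsf h_0-\mathsf h(Z^{t+1}\mid\sigma_u,Z^{\le t})+\tfrac12\big(\mathbb E(Z^{t+1})^2-1\big).$$

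To prove (5), take a unit vector $h\in\mathcal F$. The difference $m^t-Z^t$ is a function of $(s_u,Z^{\le t})$ and independent digits. Hence
$$\langle\mu_t-\nu_t,h\rangle=\mathbb E\big[(m^t-Z^t)\,\mathbb E[h(\sigma_u)\mid s_u,Z^{\le t}]\big].$$
By (F4) and (6), the first factor has $L^2$ norm at most $\sqrt{2J_t}+\varepsilon_B$. Since $h_S=0$, fact (F1) and (6) bound the second moment of the second factor by
$$C\,I(\sigma_u;Z^{\le t}\mid s_u)\le C\sum_{j\le t}J_j .$$
Apply Cauchy–Schwarz. ∎

**Induction.** Put $\rho=\sqrt{d_0}\,|\lambda|>1$ and $b_t=b_1\rho^{t-1}$, where $b_1\sqrt{\bar n}=\delta\,\mathbb E|G|$. Choose $B$ with $\varepsilon_B\le b_1$. We claim that there are constants $A_1,A_2$ such that, for every shape and every $t$ with $A_2b_t\le1$,
$$J_t(e)\le A_1b_t^2,\qquad\big\|\mu_t(e)-b_t\sqrt{n_t(e)}\,f\big\|\le A_2b_t^2\sqrt{n_t(e)}.\tag{8}$$

Take $A_1=\max\{2\bar n,\;2d_0\bar n/(\rho^2-1)\}$. If the first bound in (8) holds up to time $t$, then (5) and a geometric sum give
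$$\|\mu_t-\Pi\nu_t\|\le A_3b_t^2,\tag{9}$$
where $A_3$ depends only on $A_1$, $\rho$ and $\pi$. Take $A_2=A_3/(1-\rho^{-1})$.

For $t=1$, the density of $Z^1$ given $\sigma_u=a$, relative to $\mathcal N(0,1)$, is $1+\delta f(a)\operatorname{sgn}z$. So $J_1\le\delta^2\le2\bar nb_1^2$ and $\nu_1=b_1\sqrt{\bar n}\,f$. With (9), this gives (8).

Assume (8) up to time $t$. If $n_{t+1}(e)=0$, then $Z_e^{t+1}=G$ and both left sides vanish at time $t+1$. Otherwise $n_{t+1}(e)\ge1$, and we use
$$\sum_{e'}|\alpha_{e'}|\sqrt{n_t(e')}=\sqrt{d_0\,n_{t+1}(e)} .$$
Since $\|\mu_t(e')\|\le2b_t\sqrt{n_t(e')}$, we get $\|\nu_{t+1}\|\le2b_t\sqrt{d_0\bar n}$. Then (4) gives
$$J_{t+1}\le(A_1+2d_0\bar n)b_t^2\le A_1b_{t+1}^2 .$$
Since $\Pi Mf=\lambda f$ and $\Pi M$ has norm $|\lambda|$ on $\mathcal F$,
$$\big\|\Pi\nu_{t+1}-b_{t+1}\sqrt{n_{t+1}}\,f\big\|\le|\lambda|A_2b_t^2\sqrt{d_0n_{t+1}}=\rho^{-1}A_2b_{t+1}^2\sqrt{n_{t+1}} .$$
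Adding (9) at time $t+1$ completes the induction.

**Output.** Let $h=\Pi(\operatorname{sgn}(c_s)\,y)$. Then $\|h\|\le1$, and
$$c_0:=\langle f,h\rangle=\sum_g|c_g|\langle y,f_g\rangle\in(0,1].$$
Fix a constant $b_*\le c_0/(2A_2)$. Take $\delta$ as large as the conditions $\delta\le c\Delta$ and $b_1\le b_*/\rho$ allow. Let $T$ be the largest integer with $b_{T+1}\le b_*$. Then $1\le T\le C\log(2/\Delta)$ and $b_{T+1}>b_*/\rho$.

The root has Poisson($d$) neighbors, so (8) applies to its computation as well. The score $O_u$ is standard normal and independent of $s_u$, and
$$\mathbb E[O_uy_u\mid\text{shape}]=\langle\mu_{T+1},h\rangle\ge\tfrac12c_0\,b_{T+1}\sqrt{n_{T+1}} .$$
Average over shapes, using $\sqrt{n_t}\ge n_t/\sqrt{\bar n}$ and Lemma 4. This gives $\mathbb E[O_uy_u]\ge c$. Finally, (F1) gives
$$\mathbb E[O_uy_u]=\mathbb E\big[O_u(\mathbb E[y_u\mid V_u]-\mathbb E[y_u\mid s_u])\big]\le\sqrt{2U}.$$
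This proves Theorem 2. ∎

**Proof of Corollary 1.** Choose $f$ with every $c_g\ne0$, and fix $d_1$ with $d_1\lambda^2>1$. For $d\ge d_1$, let each node keep each incoming edge independently with probability $d_1/d$. Run the scheme for degree $d_1$ on the kept edges, for $T+1$ rounds. Again $\beta=0$.

The root averages $m^{T+1}$ over all its $D$ neighbors. Given $\sigma_u$ and $D$, these values are independent, with second moment at most $\max W$. Their mean is $M\bar\mu(\sigma_u)$, where $\bar\mu$ is the average of $\mu_{T+1}$ over shapes.

Put $\bar b=b_{T+1}\mathbb E\sqrt{n_{T+1}}$. By (8), $\|\bar\mu-\bar bf\|\le A_2b_*\bar b$. Take $b_*$ also below $|\lambda|\min_g|c_g|/(2A_2)$. Then $|\langle M\bar\mu,f_g\rangle|\ge\bar b|\lambda c_g|/2$ for every $g$. So in each group the means for the two labels are separated by a constant depending only on $(\pi,W)$. Chebyshev's inequality, with $\mathbb P(D<d/2)\le4/d$, gives error at most $C'/d$. ∎

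## Appendix E. Proof of Theorem 3

For aware schemes, $\bar L$ fluctuates at first order. Rare but strong messages could then be amplified faster than the linearization predicts. We show that fair messages forget such signals.

For $p\in[0,1]^{\mathcal S}$, define
$$\ell_p(1,g)=p_g/p_g^0,\qquad\ell_p(-1,g)=(1-p_g)/(1-p_g^0).$$
Then $\langle\ell_p,1\rangle=1$, so $M\ell_p\ge\min W>0$. For a positive function $L$ on $\Sigma$, let
$$\Psi_g(L)=p_g^0L(1,g)/L_S(g)$$
be the resulting posterior probability of $y=1$ in group $g$. For a closed box $\mathcal B\ni p^0$, let $\Gamma(\mathcal B)$ be the smallest box containing $\{\Psi(M\ell_p):p\in\mathcal B\}$. It also contains $p^0$.

**Lemma 6.** The boxes $\mathcal B_j=\Gamma^j([0,1]^{\mathcal S})$ decrease to $\{p^0\}$.

*Proof.* The boxes are nested because $\Gamma$ is monotone. Write their intersection as $\mathcal B=\prod_g[p_g^-,p_g^+]\subset(0,1)^{\mathcal S}$. By compactness, each endpoint $p_g^\pm$ equals $\Psi_g(M\ell_p)$ for some $p\in\mathcal B$.

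Let $\phi$ and $\psi$ be the pointwise maximum and minimum of $\ell_p$ over $\mathcal B$. Direct calculation gives $\langle\phi+\psi,1\rangle=2$.

Suppose $\mathcal B\ne\{p^0\}$. Then $\langle\phi,1\rangle>1$, so $\ell_p\ne\phi$ for every $p\in\mathcal B$. Since $W>0$, we get $M\psi\le M\ell_p<M\phi$ everywhere. Define
$$z_g^+=p_g^0M\phi(1,g)+(1-p_g^0)M\psi(-1,g),\qquad\tilde p_g^+=p_g^0M\phi(1,g)/z_g^+ .$$
Define $z_g^-$ and $\tilde p_g^-$ in the same way, with $\phi$ and $\psi$ exchanged. Then
$$\tilde p_g^-\le p_g^-\le p_g^0\le p_g^+<\tilde p_g^+ .$$

Let $\mathrm{kl}$ be the binary relative entropy, and put
$$K(p^\pm)=\sum_gw_g\big[\mathrm{kl}(p_g^0\|p_g^-)+\mathrm{kl}(p_g^0\|p_g^+)\big].$$
The ordering above gives $K(\tilde p^\pm)>K(p^\pm)$. On the other hand,
$$K(p^\pm)=-\langle1,\log\phi+\log\psi\rangle,$$
$$K(\tilde p^\pm)=-\langle1,\log M\phi+\log M\psi\rangle+\sum_gw_g(\log z_g^++\log z_g^-).$$
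The last sum is nonpositive, because $\log z\le z-1$ and $\sum_gw_g(z_g^++z_g^-)=\langle M\phi+M\psi,1\rangle=2$. Jensen's inequality gives $\langle1,\log M\phi\rangle\ge\langle1,\log\phi\rangle$, and likewise for $\psi$. So $K(\tilde p^\pm)\le K(p^\pm)$, a contradiction. ∎

Put $\mathcal E_t=\iota+\beta+\kappa_t^2$, which is nondecreasing in $t$.

**Lemma 7.** In the setting of Lemma 2, for an aware scheme, $P(\|L-1\|_\infty>\delta)\le C_\delta\mathcal E_t$.

*Proof.* Let $p_g(\tau)=\mathbb P(y_u=1\mid s_u=g,\tau)$, taken to be $p_g^0$ if undefined. Then $1+\xi=(1+\xi_S)\ell_{p(\tau)}$. Call a box $\mathcal B\ni p^0$, with sides $\mathcal B^g$, a *trap* if for every $\delta>0$,
$$\mathbb P\big(\operatorname{dist}(p_g(\tau),\mathcal B^g)>\delta\mid s_u=g\big)\le C_\delta\mathcal E_t .$$
This must hold uniformly over groups, feature laws, schemes, auditors and the length $t$ of $\tau$. The constant may depend on the box. The full cube is a trap.

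Let $\mathcal B$ be a trap. By (2), $\|\xi_S\|_\infty\le\delta$ except with probability $C_\delta\beta$. On that event, for $\delta\le1/2$, we have $\mathbb P(\tau)\le2\,\mathbb P(\tau\mid s_u=g)$ for every $g$. So, for every $\delta>0$, the function $1+\xi(\tau)$ is within $\delta$ of $\{\ell_p:p\in\mathcal B\}$ except with probability $C_\delta\mathcal E_t$.

Apply this to each of the $D$ children under $Q$, and combine it with Lemma 2(c). Then pass to $P$, using the density bound $C^{D+1}$ and the exponential moments of $D$. We obtain
$$P\big(\operatorname{dist}_\infty(L,\{M\ell_p:p\in\mathcal B\})>\delta\big)\le C_\delta\mathcal E_t.\tag{10}$$

Since $M\ell_p\ge\min W$, the map $\Psi_g$ is uniformly continuous near this set. So $\Psi_g(L)$ is within $\delta/2$ of $\Gamma(\mathcal B)^g$ except with probability $C_\delta\mathcal E_t$. By Lemma 2(a),
$$p_g(\tau')=\mathbb E_P[\Psi_g(L)\mid\tau',s_u=g].$$
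Apply Jensen's inequality to the bounded convex function $(\operatorname{dist}(\cdot,\Gamma(\mathcal B)^g)-\delta/2)_+$, and then Markov's inequality. This gives the trap bound for $\Gamma(\mathcal B)$ at length $t+1$. At length $0$ it is trivial.

Hence every $\mathcal B_j$ is a trap, and by Lemma 6 so is $\{p^0\}$. Inequality (10) for this box is the claim. ∎

**Proof of Theorem 3.** Let $P_g$ and $Q_g$ denote the two laws conditioned on $s_u=g$. Write $\xi'=\xi(\tau')$ and $x=w_g\mathbb E[f_g(\sigma_u)\mid\tau',s_u=g]$. Then $x$ is bounded and $\langle\xi',f_g\rangle=(1+\xi'_S(g))\,x$. Also, $1+\xi'_S(g)$ is the density of the law of $\tau'$ under $P_g$ relative to $P$. By (2),
$$\mathbb E\langle\xi',f_g\rangle^2\le(1+\delta)\,\mathbb E_{P_g}x^2+C_\delta\beta .$$

Under $P_g$, the variable $x$ is a conditional expectation of the bounded variable $\langle L,f_g\rangle/\bar L$. Apply Jensen's inequality. Discard the event in Lemma 7, and change measure on its complement, where $\bar L\ge1-\delta$. This gives
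$$\mathbb E_{P_g}x^2\le(1-\delta)^{-1}\,\mathbb E_{Q_g}\langle L,f_g\rangle^2+C_\delta\mathcal E_t .$$

Now expand $L$ by Lemma 2(b), and remove the cross terms by Lemma 1(b). Use (2) and
$$\langle M\xi,f_g\rangle=\sum_h\mathbf R_{gh}\langle\xi,f_h\rangle+\langle M\xi_S,f_g\rangle .$$
After renaming $\delta$,
$$\mathbb E\langle\xi',f_g\rangle^2\le(1+\delta)\,d\,\sup\mathbb E\Big(\sum_h\mathbf R_{gh}\langle\xi(\tau),f_h\rangle\Big)^2+C_\delta\mathcal E_t,\tag{11}$$
where the supremum is over auditors and $\tau$ has $t$ rounds.

Let $v_g(t)=\sup\mathbb E\langle\xi(\tau),f_g\rangle^2$ and $a_t=\sum_gv_g(t)$. By (2), $\kappa_t\le a_t+C\beta$. Since $\beta\le\log|\mathcal S|$, it follows that $\mathcal E_t\le C(\iota+\beta+a_t^2)$.

By Minkowski's inequality, the supremum in (11) is at most $\big(\sum_h|\mathbf R_{gh}|\sqrt{v_h(t)}\big)^2$. Summing over $g$ gives
$$a_{t+1}\le(1+\delta)\,d\bar\lambda^2a_t+C_\delta(\iota+\beta+a_t^2).$$
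If $d\bar\lambda^2<1$, take $\delta$ small and apply Lemma 3.

For a non-backtracking scheme, the law of $\xi(\tau)$ does not depend on the auditor. The suprema in (11) then sum over $g$ to $\mathbb E\|\Pi M\Pi\xi\|^2\le\lambda_{\rm aware}^2a_t$. The same argument applies with $\lambda_{\rm aware}$ in place of $\bar\lambda$. ∎

## Appendix F. Proofs of Propositions 1 and 2

**Proposition 1.** The allowed kernels $W$ correspond affinely to a nonempty open set of self-adjoint operators $M$ on $\mathcal H$. Fix a nonzero $h\in\mathcal H$ that depends only on $s$, and let $m=\dim\mathcal H$.

An eigenvector in $\mathcal F$ is orthogonal to $h,Mh,\dots,M^{m-1}h$. Its existence forces the determinant of these vectors to vanish. This determinant is a polynomial in $M$. It is nonzero when $M$ has distinct eigenvalues and no eigenvector orthogonal to $h$, and such $M$ exist. Its zero set therefore has measure zero. ∎

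**Proposition 2.** For a transcript $\tau$, let $\bar\tau$ be the same transcript with the two directions exchanged. Call an auditor *plausible* if almost surely $\mathbb P(\Omega(\bar\tau))>0$. This means that a branch could have sent the auditor's messages.

Every transcript of positive probability under a plausible auditor also has positive probability when the auditor is an independent branch. By hypothesis, $\xi_S(\tau)=0$ for all such transcripts. So the bias over plausible auditors is zero.

It remains to check that the proofs work when every supremum is restricted to plausible auditors. The continuation argument in Lemma 1(c) is unchanged. We need that, under $Q$, the auditor seen by child $i$ is plausible whenever the root's auditor is plausible or absent.

Take a transcript $\tau_i$ of positive probability. It keeps positive probability when the root's plausible auditor, if any, is replaced by an independent branch. The other side of the edge to $i$ then consists of $u$ with independent branches attached.

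Consider the data that the scheme reads on that side within depth $T$. Since $W>0$ and every degree has positive probability, its law is absolutely continuous with respect to the corresponding law for a single branch rooted at $u$. Hence $\mathbb P(\Omega(\bar\tau_i))>0$, as required. ∎
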